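\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hbX}{\widehat{\mathbf{X}}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Signature approximation beyond moment determinacy]{Global universal approximation with signatures beyond moment determinacy}
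\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We prove $L^p$-universal approximation theorems for linear functionals of the classical signature of time-extended rough paths which need no exponential moments of the rough path norm. We give a necessary and sufficient condition for density and derive from it a verifiable criterion: if two quantities that can be read off the signature are asymptotically related by a power with denominator $q$, then a stretched exponential moment of any order larger than $1/(2q)$ allows one to localize the usual moment condition. This exponent is optimal. As a consequence, the signature is universal for stochastic differential equations whose volatility is regularly varying of any index in $(0,1)$, for polynomials of fractional Brownian motion, and for Gaussian polynomial volatility models. These classes contain processes with moment-indeterminate marginals and with expected signatures of radius of convergence zero.
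\end{abstract}

\maketitle

\section{Introduction}

Many quantities in stochastic analysis, mathematical finance and machine learning are functionals of a path. Signature methods replace such a functional by a finite linear combination of iterated integrals. On compact sets of time-extended paths this is justified by the Stone--Weierstrass theorem; see, e.g., \cite{LLN}. For random paths one needs approximation in $L^p(\nu)$, where $\nu$ is the law of the path, and then the tails of $\nu$ matter.

Building on the weighted theory of \cite{CST}, Ceylan and Pr\"omel \cite[Theorems~3.4 and~3.13]{CP} proved $L^p$-density, for general and for non-anticipative functionals of time-extended $\alpha$-H\"older rough paths, under the exponential moment condition
\begin{equation}\label{eq:CP}
  \int \exp\bigl(\epsilon\|\hbX\|_{cc,\alpha}^{\lfloor 1/\alpha\rfloor}\bigr)\dd\nu<\infty\quad\text{for some }\epsilon>0.
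\end{equation}
Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite[Theorem~2.4]{CFLLOT} showed that an infinite radius of convergence of the expected signature suffices, even without time extension. Sharp weights, based on quasi-analyticity, are given in \cite[Theorem~19.5]{Zhao}. For the related question whether the expected signature determines the law, Hager and Pelizzari \cite[Theorem~1.5]{HP} assume that the one-dimensional marginals are determined by their moments.

These results stay within the determinate range of the classical moment problem. For a condition on the size of the path this is unavoidable, because signature functionals of a straight line are polynomials in its endpoint. Already the cube of a Brownian motion lies outside this range. Heavy tails can be handled by passing to the robust signature, see \cite{CO,BPS}, but this changes the features. The purpose of this paper is to show that the classical signature often remains universal far beyond the determinate range.

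We first characterize $L^p$-density for finite measures on the space of stopped rough paths (Theorem~\ref{thm:criterion}). It is equivalent to the approximability of one explicit function, and also to a localized Carleman condition. Our main result, Theorem~\ref{thm:main}, makes the localization effective. Let $U,V\ge0$ be limits of signature functionals such that $V$ behaves like $U^\gamma$ for large $U$, up to a slowly varying factor and a small relative error. Let $q$ be the denominator of $\gamma$, with $q=\infty$ for irrational $\gamma$. If
\begin{equation*}
  \int\exp(U^\kappa)\dd\nu<\infty\quad\text{for some }\kappa>\frac1{2q},
\end{equation*}
then \eqref{eq:CP} is only needed on each of the sets $\{U\le R\}$. The choice $U=V=0$ gives both theorems of \cite{CP}. The exponent $1/(2q)$ cannot be lowered (Proposition~\ref{prop:sharp}).

Several ingredients have predecessors. Time integrals of signature coordinates are used to separate paths in \cite{CST,CP}. The characterization adapts ideas from the multivariate moment problem: the use of bounded functions in the closure of the polynomials \cite{Fuglede,Marshall}, and the reduction to a single function by Putinar and Scheiderer \cite{PS}, who also showed that the geometry of the support can force determinacy. If $V=U^\gamma$ holds exactly, one faces a weighted M\"untz problem of the kind studied by Fuchs \cite{Fuchs}. The difficulty here is that $V$ is not a function of $U$, and that the relative error need not even tend to zero. We overcome it with an infinite product of rescaled copies of one fixed polynomial.

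We then observe that roughness supplies the second quantity $V$: the quadratic variation of a process is a limit of its signature functionals. This yields universality for polynomials of fractional Brownian motion (Proposition~\ref{prop:gauss}), for It\^o processes with regularly varying volatility of any index $\beta\in(0,1)$, including the constant elasticity of variance (CEV) model (Theorem~\ref{thm:sde}), and for log-prices in Gaussian polynomial volatility models (Proposition~\ref{prop:vol}). In contrast to \cite[Proposition~4.6]{CP}, the signature is that of the observed process and not of its driving noise. Unlike \cite{CFLLOT} we keep the time extension, without which these results are false (Remark~\ref{rem:beyond}). The endpoints $\kappa=1/(2q)$ and $\beta=1$ are not covered.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} fixes the notation and states the classical facts we use. The approximation theorems on rough path spaces are proved in Section~\ref{sec:global} and applied to stochastic processes in Section~\ref{sec:processes}. Appendix~\ref{sec:appendix} constructs the polynomial on which the main proof rests.

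\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{CP} and refer to \cite{FV,FH} for rough path theory. The letter $C$ denotes constants that may change from line to line.

\subsection{Essentials on signatures and stopped rough paths}

Fix $T>0$, $d\in\N$ and $\alpha\in(0,1)$, and set $N:=\lfloor1/\alpha\rfloor$. For $t\in[0,T]$, let $\widehat C^\alpha_{d,t}$ be the space of time-extended geometric $\alpha$-H\"older rough paths on $[0,t]$, that is, the closure of the step-$N$ lifts of smooth paths $s\mapsto(s,X_s)\in\R^{1+d}$. Time is the $0$-th coordinate, and $\|\cdot\|_{cc,\alpha}$ is the homogeneous H\"older norm. The signature of $\hbX$ on $[0,s]$ is denoted by $\hbbX_s$, and its coordinates by $S^I_s:=\langle e_I,\hbbX_s\rangle$, where $I$ is a word in $\{0,\dots,d\}$.

By the shuffle identity, $S^I_sS^J_s$ is a linear combination of coordinates of $\hbbX_s$ with constant coefficients. Moreover,
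\begin{equation}\label{eq:sig}
  S^{I0}_s=\int_0^sS^I_u\dd u,\qquad \sup_{s}|S^I_s|\le C_I\|\hbX\|_{cc,\alpha}^{|I|}.
\end{equation}

The space of stopped rough paths is $\Lambda^\alpha_T:=\bigcup_{t\in[0,T]}\widehat C^\alpha_{d,t}$. We regard the horizon $t$ as a function on $\Lambda^\alpha_T$, and use the $\sigma$-algebra generated by $t$ and by the functions $S^I_{s\wedge t}$ with $|I|\le N$ and $s\in[0,T]$. This is the Borel $\sigma$-algebra of \cite{CP}, since the metric used there is separable and can be computed from countably many of these continuous functions. On $\Lambda^\alpha_T$ we consider the algebra
\begin{equation*}
  \cL:=\Bigl\{\hbX_{[0,t]}\mapsto\boldsymbol\ell(\hbbX_t)=\sum_{|I|\le n}\ell_IS^I_t\;:\;n\in\N_0,\ \ell_I\in\R\Bigr\}.
\end{equation*}
A finite measure $\nu$ on $\Lambda^\alpha_T$ \emph{has finite moments} if $\cL\subseteq L^1(\nu)$. This is needed to speak of density at all, and it implies $\cL\subseteq L^r(\nu)$ for every $r<\infty$. Measures concentrated on $\widehat C^\alpha_{d,T}=\{t=T\}$ are allowed, so general and non-anticipative functionals are treated together.

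\subsection{Essentials on moment problems and regular variation}

If a finite measure $\mu$ on $\R$ has finite moments $m_k$ with $\sum_km_{2k}^{-1/(2k)}=\infty$, then the polynomials are dense in $L^r(\mu)$ for all $r\in[1,\infty)$; see \cite[Theorem~2.3]{deJeu}. Here $1/0:=\infty$. For $\mu$ on $[0,\infty)$, the same conclusion holds if
\begin{equation}\label{eq:carleman}
  \sum_{k\ge1}m_k^{-1/(2k)}=\infty.
\end{equation}
To see this, apply the first statement to the symmetric measure whose image under $x\mapsto x^2$ is $\mu$, and take even parts. Condition \eqref{eq:carleman} holds if $\int e^{\epsilon\sqrt x}\dd\mu<\infty$ for some $\epsilon>0$.

A measurable function $a\colon(0,\infty)\to(0,\infty)$ is \emph{regularly varying} of index $\gamma>0$ if $a(rx)/a(r)\to x^\gamma$ as $r\to\infty$, for all $x>0$. Then $a(r)\to\infty$ and $a(r)=o(r^{\gamma'})$ for every $\gamma'>\gamma$. After a change on a bounded interval, which we always make, $a$ is bounded on bounded sets, and \cite[Theorem~1.5.2]{BGT} gives
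\begin{equation}\label{eq:uct}
  \lim_{r\to\infty}\sup_{0<x\le1}\Bigl|\frac{a(rx)}{a(r)}-x^\gamma\Bigr|=0.
\end{equation}
The \emph{denominator} of $\gamma$ is $q(\gamma):=\inf\{q\in\N:q\gamma\in\N\}\in\N\cup\{\infty\}$, and $1/\infty:=0$.

\section{Global approximation without exponential moments}\label{sec:global}

We first reduce density to the measurability of one function with respect to a suitable $\sigma$-algebra. We then prove this measurability for regularly varying pairs.

\subsection{A necessary and sufficient condition}

Lemma~\ref{lem:closure} and Proposition~\ref{prop:pair} below hold for any complete finite measure space $(E,\nu)$ and any algebra $\cL\subseteq\bigcap_{r<\infty}L^r(\nu)$ containing the constants. Section~\ref{sec:processes} uses them in this generality.

For $p\in(1,\infty]$, let $L^{p-}:=\bigcap_{1\le r<p}L^r(\nu)$, with convergence in each of these norms. Let $\cL_p$ be the closure of $\cL$ in $L^{p-}$, and let $\cG_p$ be the $\sigma$-algebra generated by the null sets and the bounded elements of $\cL_p$. We write $\cO:=\cL_\infty$ and $\cG:=\cG_\infty$, and call the elements of $\cO$ \emph{observables}. An unbounded observable need not be $\cG$-measurable.

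\begin{lemma}\label{lem:closure}
  Let $p\in(1,\infty]$.
  \begin{enumerate}
    \item[(i)] If $f\in\cO$ and $g\in\cL_p$, then $fg\in\cL_p$. In particular, $\cO$ is an algebra.
    \item[(ii)] Every bounded $\cG_p$-measurable function lies in $\cL_p$. Hence, for $r<p$, every $\cG_p$-measurable function in $L^r(\nu)$ is an $L^r$-limit of elements of $\cL$.
    \item[(iii)] Let $Z\in\cO$. Suppose that $E$ is covered, up to a null set, by countably many sets $B\in\cG_p$, for each of which either $Z$ is bounded on $B$, or $Z\ge0$ and $\sum_k(\int_BZ^k\dd\nu)^{-1/(2k)}=\infty$. Then $Z$ is $\cG_p$-measurable.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) By H\"older's inequality, multiplication is continuous from $L^{\infty-}\times L^{p-}$ to $L^{p-}$.

  (ii) Let $f,g\in\cL_p$ be bounded and let $g_n\in\cL$ converge to $g$. Then $g_nf\in\cL_p$ by (i), and $g_nf\to gf$ in $L^{p-}$. So the bounded elements of $\cL_p$ form an algebra. It contains the constants and is closed under bounded pointwise convergence. The functional monotone class theorem gives the first claim, and truncation gives the second.

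  (iii) By (i) and (ii), $1_B\pi(Z)\in\cL_p$ for every polynomial $\pi$. In the first case, $1_BZ$ is a bounded element of $\cL_p$. In the second case, the image of $1_B\nu$ under $Z$ satisfies \eqref{eq:carleman}, so that $1_Be^{-Z}\in\cL_p$. In both cases $1_BZ$ is $\cG_p$-measurable.
\end{proof}

On $\Lambda^\alpha_T$ we use the function
\begin{equation*}
  \Theta:=\sum_{|I|\le N}\int_0^t(S^I_s)^2\dd s,
\end{equation*}
which belongs to $\cL$ by the shuffle identity and \eqref{eq:sig}.

\begin{theorem}[Characterization of $L^p$-universality]\label{thm:criterion}
  Let $\nu$ be a finite measure on $\Lambda^\alpha_T$ with finite moments and let $p\in(1,\infty]$. The following are equivalent.
  \begin{enumerate}
    \item[(i)] $\cL$ is dense in $L^r(\nu)$ for every $r\in[1,p)$.
    \item[(ii)] $e^{-\Theta}\in\cL_p$.
    \item[(iii)] There is a measurable $U\colon\Lambda^\alpha_T\to[0,\infty)$ such that $e^{-U}\in\cL_p$ and
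    \begin{equation}\label{eq:local}
      \sum_{k\ge1}\Bigl(\int_{\{U\le R\}}\Theta^k\dd\nu\Bigr)^{-1/(2k)}=\infty\quad\text{for every }R>0.
    \end{equation}
  \end{enumerate}
\end{theorem}

\begin{proof}
  Clearly (i) implies (ii), and (ii) implies (iii) with $U=\Theta$. Assume (iii). The sets $\{U\le R\}$ lie in $\cG_p$, so $\Theta$ is $\cG_p$-measurable by Lemma~\ref{lem:closure}~(iii). For $|I|\le N$ and $k\in\N_0$, the function
  \begin{equation*}
    Z_{I,k}:=\int_0^ts^kS^I_s\dd s
  \end{equation*}
  belongs to $\cL$ and satisfies $|Z_{I,k}|\le T^{k+1/2}\sqrt\Theta$. By the same lemma, applied with the sets $\{\Theta\le R\}$, it is $\cG_p$-measurable. In particular, so is $t=Z_{\emptyset,0}$.

  By a monotone class argument, $\int_0^tg(s)S^I_s\dd s$ is $\cG_p$-measurable for every bounded Borel function $g$. Thus $u\mapsto\int_0^{u\wedge t}S^I_s\dd s$ is a continuous process of $\cG_p$-measurable functions. On $\{s\wedge t>0\}$ its left derivative at $s\wedge t$ is $S^I_{s\wedge t}$, and on the complement $S^I_{s\wedge t}$ is constant. Hence $\cG_p$ contains all measurable sets, and (i) follows from Lemma~\ref{lem:closure}~(ii).
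\end{proof}

\begin{corollary}\label{cor:determinacy}
  If the conditions of Theorem~\ref{thm:criterion} hold with $p=\infty$, then $\nu$ is determined by its expected signature among all finite measures on $\Lambda^\alpha_T$ with finite moments.
\end{corollary}

\begin{proof}
  Let $\nu'$ agree with $\nu$ on $\cL$, and let $f_n\in\cL$ converge to $(1+\Theta)^{-1}$ in $L^{\infty-}(\nu)$. Then $g_n:=1-(1+\Theta)f_n$ tends to zero in $L^{\infty-}(\nu)$. Since even powers of $g_n$ lie in $\cL$, it also tends to zero in $L^{\infty-}(\nu')$. As $|(1+\Theta)^{-1}-f_n|\le|g_n|$, condition (iii) holds for $\nu+\nu'$ with $U=\log(1+\Theta)$. So $\cL$ is dense in $L^1(\nu+\nu')$, which gives $\nu=\nu'$.
\end{proof}

\subsection{Regularly varying pairs of observables}

To use Theorem~\ref{thm:criterion}~(iii), we have to approximate $e^{-U}$ for a heavy-tailed observable $U$. Polynomials in $U$ alone do not suffice in general, so we bring in a second observable.

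\begin{definition}
  Let $U,V\ge0$ be measurable, $\gamma>0$ and $\delta\ge0$. We call $V$ a \emph{$(\gamma,\delta)$-companion} of $U$ if $V$ is essentially bounded on every set $\{U\le R\}$ and there is a regularly varying function $a$ of index $\gamma$ with
  \begin{equation*}
    \lim_{R\to\infty}\ \esssup_{\{U>R\}}\Bigl|\frac V{a(U)}-1\Bigr|\le\delta.
  \end{equation*}
  The essential supremum over a null set is zero.
\end{definition}

\begin{proposition}\label{prop:pair}
  Let $\gamma>0$ and $\kappa>1/(2q(\gamma))$. There is $\delta=\delta(\gamma,\kappa)>0$ with the following property. If $U,V\ge0$ are observables, $V$ is a $(\gamma,\delta)$-companion of $U$, and $\int\exp(U^\kappa)\dd\nu<\infty$, then $U$ is $\cG$-measurable.
\end{proposition}

\begin{proof}
  We construct bounded observables that are close to one where $U$ is small and close to zero where $U$ is large. They are infinite products in which each factor suppresses one scale of $U$, together with the growth caused there by all earlier factors.

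  \textit{Step~1: one scale.} Since $\min\{\gamma,1\}\ge1/q(\gamma)$, we can choose
  \begin{equation*}
    \frac1{2q(\gamma)}<\rho<\rho'<\min\{\kappa,\gamma,1\}.
  \end{equation*}
  Set $L:=6(1+\gamma)K^\rho\log K$ and $M:=\lceil8L\rceil$, where $K\ge5$ is fixed so large that $M\le K^{\rho'}$ and that Lemma~\ref{lem:polynomial} applies. Let $Q$ be the polynomial of that lemma and put $P:=Q(2-Q)=1-(1-Q)^2$. By \eqref{eq:Q2}, $|P(x,y)|\le(2+x+y)^{3K^\rho}$ for $x,y\ge0$. Hence, for $i\in\N$,
  \begin{equation}\label{eq:far}
    |P(x,y)|\le e^{Li}\quad\text{if }0\le x\le K^i\text{ and }0\le y\le2K^{2\gamma i},
  \end{equation}
  because then $2+x+y\le K^{(2+2\gamma)i}$.

  Choose $\delta\in(0,1/2]$ such that $|Q(x,y)-Q(x,x^\gamma)|\le1/20$ whenever $x\in[0,1]$ and $|y-x^\gamma|\le2\delta$. This $\delta$ depends only on $\gamma$ and $\kappa$. For such $(x,y)$, \eqref{eq:Q1} shows that $Q(x,y)\in[-\frac1{20},\frac{21}{20}]$, and that $Q(x,y)\le\frac3{20}$ if $x\ge1/K$. Therefore, for such $(x,y)$,
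  \begin{equation}\label{eq:near}
    |P(x,y)|\le1,\qquad\text{and}\qquad|P(x,y)|\le e^{-1}\ \text{ if }x\ge1/K.
  \end{equation}

  \textit{Step~2: rescaling.} Let $U$, $V$ and $a$ be given, and set $x_j:=U/K^j$ and $y_j:=V/a(K^j)$. Null sets are discarded from now on. There is $j_0\ge1$ such that, for all $j\ge j_0$,
  \begin{equation}\label{eq:scales}
    K^{\gamma/2}\le\frac{a(K^{j+1})}{a(K^j)}\le K^{2\gamma},\qquad\text{and}\qquad|y_j-x_j^\gamma|\le2\delta\ \text{ on }\{U\le K^j\}.
  \end{equation}
  The first claim holds by regular variation. For the second, take $R_0$ with $|V/a(U)-1|\le3\delta/2$ on $\{U>R_0\}$. On $\{R_0<U\le K^j\}$, \eqref{eq:uct} gives $|y_j-x_j^\gamma|\le3\delta/2+o(1)$ uniformly. On $\{U\le R_0\}$, both $x_j$ and $y_j$ tend to zero uniformly.

  \textit{Step~3: finite products.} For $n\ge J\ge j_0$, define
  \begin{equation*}
    F_{J,n}:=\prod_{j=J}^nP(x_j,y_j)^{M^j}.
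  \end{equation*}
  This is a polynomial in $U$ and $V$, hence an observable. By \eqref{eq:near} and \eqref{eq:scales}, $|F_{J,n}|\le1$ on $\{U\le K^J\}$.

  Consider $A_k:=\{K^{k-1}<U\le K^k\}$ for $k>J$. On $A_k$, the factors with $j>k$ have modulus at most one, and the factor with $j=k$ has modulus at most $\exp(-M^k)$. For $j=k-i$ with $1\le i\le k-J$, we have $x_j\le K^i$ and, by \eqref{eq:scales}, $y_j\le K^{2\gamma i}y_k\le2K^{2\gamma i}$. By \eqref{eq:far}, the factors with $j<k$ together contribute at most
  \begin{equation*}
    \exp\Bigl(LM^k\sum_{i\ge1}iM^{-i}\Bigr)\le\exp(4LM^{k-1})\le\exp(M^k/2).
  \end{equation*}
  Consequently, on $A_k$,
  \begin{equation}\label{eq:product}
    |F_{J,n}|\le\exp(M^k/2)\ \text{ for all }n\ge J,\qquad|F_{J,n}|\le\exp(-M^k/2)\ \text{ for }n\ge k.
  \end{equation}
  Since $M^k\le MK^{\rho'(k-1)}\le MU^{\rho'}$ on $A_k$, we obtain $|F_{J,n}|\le\exp(MU^{\rho'})$ on all of $E$. This bound belongs to $L^{\infty-}$ because $\rho'<\kappa$.

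  \textit{Step~4: the limit.} Fix a point of $E$. By \eqref{eq:scales}, $x_j+y_j=O(K^{-j}+K^{-\gamma j/2})$ as $j\to\infty$. Since $Q(0,0)=1$,
  \begin{equation*}
    0\le1-P(x_j,y_j)=(1-Q(x_j,y_j))^2=O\bigl(K^{-j\min\{2,\gamma\}}\bigr).
  \end{equation*}
  As $M\le K^{\rho'}<K^{\min\{2,\gamma\}}$, the series $\sum_jM^j(1-P(x_j,y_j))$ converges. Thus $F_J:=\lim_nF_{J,n}$ exists pointwise, and $F_J\to1$ pointwise as $J\to\infty$.

  By Step~3 and dominated convergence, $F_J\in\cO$. Moreover, $|F_J|\le1$ on $\{U\le K^J\}$, and \eqref{eq:product} gives $|F_J|<1/2$ on $\{U>K^J\}$. So $F_J$ is bounded, the set $B_J:=\{F_J>1/2\}$ belongs to $\cG$, and $U\le K^J$ on $B_J$. The sets $B_J$ cover $E$, and Lemma~\ref{lem:closure}~(iii) completes the proof.
\end{proof}

Combining the last proposition with Theorem~\ref{thm:criterion} gives our main result.

\begin{theorem}[$L^p$-universal approximation theorem on $\Lambda^\alpha_T$]\label{thm:main}
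  Let $\nu$ be a finite measure on $\Lambda^\alpha_T$ with finite moments. Let $\gamma>0$, $\kappa>1/(2q(\gamma))$ and $\delta=\delta(\gamma,\kappa)$. Suppose that $U,V\ge0$ are observables such that $V$ is a $(\gamma,\delta)$-companion of $U$ and
  \begin{equation*}
    \int\exp(U^\kappa)\dd\nu<\infty.
  \end{equation*}
  Suppose further that for every $R>0$ there is $\epsilon_R>0$ with
  \begin{equation}\label{eq:localexp}
    \int_{\{U\le R\}}\exp\bigl(\epsilon_R\|\hbX\|_{cc,\alpha}^N\bigr)\dd\nu<\infty,
  \end{equation}
  or, more generally, that \eqref{eq:local} holds. Then, for every $p\in[1,\infty)$, $f\in L^p(\nu)$ and $\epsilon>0$, there is $f_\ell\in\cL$ such that
  \begin{equation*}
    \|f-f_\ell\|_{L^p(\nu)}<\epsilon.
  \end{equation*}
  Moreover, $\nu$ is determined by its expected signature.
\end{theorem}

\begin{proof}
  By \eqref{eq:sig}, $\sqrt\Theta\le C(1+\|\hbX\|^N_{cc,\alpha})$, so \eqref{eq:localexp} implies \eqref{eq:local}. Proposition~\ref{prop:pair} and Lemma~\ref{lem:closure}~(ii) give $e^{-U}\in\cO$. Now apply Theorem~\ref{thm:criterion} with $p=\infty$ and Corollary~\ref{cor:determinacy}.
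\end{proof}

\begin{remark}
  The hypotheses of \cite[Theorems~3.4 and~3.13]{CP} imply \eqref{eq:CP}. This in turn implies that $\nu$ has finite moments and that Theorem~\ref{thm:main} applies with $U=V=0$. At the other extreme, every $\kappa>0$ is admissible when $\gamma$ is irrational.
\end{remark}

\begin{proposition}\label{prop:sharp}
  Let $\gamma>0$ be rational and $0<\kappa<1/(2q(\gamma))$. There is a probability measure $\nu$ on $\widehat C^\alpha_{2,T}$ which satisfies all other hypotheses of Theorem~\ref{thm:main}, with $V=U^\gamma$, and for which $\cL$ is not dense in $L^1(\nu)$.
\end{proposition}

\begin{proof}
  We use a classical example of Stieltjes. Write $\gamma=l/q$ with $q=q(\gamma)$, choose $b\in(q\kappa,1/2)$, and let $\xi>0$ have a density proportional to $\exp(-s^b)$. Let $\nu$ be the law of the time-extended lift of $u\mapsto(u/T)(\xi^q,\xi^l)$, and set $U:=S^1_T=\xi^q$ and $V:=S^2_T=\xi^l$. Then $\exp(U^\kappa)$ is integrable and $\|\hbX\|_{cc,\alpha}$ is bounded on $\{U\le R\}$. Every element of $\cL$ is a polynomial in $\xi$. With $z:=1+\mathrm i\tan(\pi b)$, the integral
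  \begin{equation*}
    \int_0^\infty s^ke^{-zs^b}\dd s=b^{-1}\Gamma\bigl((k+1)/b\bigr)z^{-(k+1)/b}
  \end{equation*}
  is real for all $k\in\N_0$, because $\arg z=\pi b$. Hence the bounded non-zero function $\sin(\tan(\pi b)U^{b/q})$ annihilates $\cL$.
\end{proof}

\section{Approximation properties of linear functionals on heavy-tailed signatures}\label{sec:processes}

Let $X$ be a continuous $\R^d$-valued process on a complete probability space $(\Omega,\cF,\P)$, with $X_0$ deterministic and with completed natural filtration $(\cF^X_t)$. We consider lifts $\hbX$ of $(t,X_t-X_0)$ with values in $\widehat C^\alpha_{d,T}$ which satisfy
\begin{equation}\label{eq:lift}
  \|\hbX\|_{cc,\alpha}\in L^{\infty-}(\P).
\end{equation}

\begin{definition}
  The signature of $X$ is \emph{universal} if the following holds for all $p\in[1,\infty)$. The infima are taken over finite linear combinations $\boldsymbol\ell$ of coordinates.
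  \begin{enumerate}
    \item[(U1)] $\inf_{\boldsymbol\ell}\E[|\xi-\boldsymbol\ell(\hbbX_t)|^p]=0$ for every $t\in[0,T]$ and $\xi\in L^p(\cF^X_t)$.
    \item[(U2)] $\inf_{\boldsymbol\ell}\E[\int_0^T|A_t-\boldsymbol\ell(\hbbX_t)|^p\dd t]=0$ for every $(\cF^X_t)$-progressively measurable process $A\in L^p(\mathrm dt\otimes\P)$.
    \item[(U3)] $\inf_{\boldsymbol\ell}\E[\sup_t|A_t-\boldsymbol\ell(\hbbX_t)|^p]=0$ for every continuous $(\cF^X_t)$-adapted process $A$ with $\sup_t|A_t|\in L^p(\P)$.
  \end{enumerate}
\end{definition}

For $t\in[0,T]$, we write $\cO^t$ and $\cG^t$ for the objects $\cO$ and $\cG$ of Section~\ref{sec:global} associated with $(\Omega,\P)$ and the algebra of random variables $\boldsymbol\ell(\hbbX_t)$.

\begin{lemma}\label{lem:process}
  Assume \eqref{eq:lift}. Then $X^i_s\in\cO^t$ for all $i$ and $s\le t$. If, for every $t\in(0,T]$ and almost every $s\le t$, the random variable $|X_s|^2$ is $\cG^t$-measurable, then the signature of $X$ is universal.
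\end{lemma}

\begin{proof}
  By \eqref{eq:sig}, $\sup_u|S^I_u|\in L^{\infty-}$. For a polynomial $g$, the process $\int_0^tg(u)S^I_u\dd u$ has the form $\boldsymbol\ell(\hbbX_t)$ with $\boldsymbol\ell$ independent of $t$. For $g\in L^1([0,T])$ it is therefore a limit of such processes in $L^{\infty-}$, uniformly in $t$. Take $g=n1_{[s,s+1/n]}$ and let $n\to\infty$. By dominated convergence, $S^I_s\in\cO^t$ for $s<t$, and the process $1_{(s,T]}S^I_s$ can be approximated as in (U2). The first claim follows, the case $s=t$ being trivial.

  Under the additional hypothesis, Lemma~\ref{lem:closure}~(iii) with the sets $\{|X_s|\le R\}$ shows that $X_s$ is $\cG^t$-measurable for almost every $s\le t$. By continuity, $\cF^X_t\subseteq\cG^t$, and Lemma~\ref{lem:closure}~(ii) gives (U1). Hence (U2) holds for $A=1_{(s,T]}\xi$ with $\xi\in L^p(\cF^X_s)$. These processes span a dense subspace of the progressively measurable processes in $L^p(\mathrm dt\otimes\P)$, which proves (U2).

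  For $A$ as in (U3), $A_0$ is constant. The moving averages
  \begin{equation*}
    n\int_{t-1/n}^tA_{u\vee0}\dd u=A_0+\int_0^tn\bigl(A_u-A_{(u-1/n)\vee0}\bigr)\dd u
  \end{equation*}
  converge to $A$ in the sense of (U3). It remains to approximate the last integrand by (U2) and to integrate in time, using \eqref{eq:sig}.
\end{proof}

\subsection{Polynomial transformations of Gaussian processes}

We call a continuous real Gaussian process $Y$ with deterministic $Y_0$ \emph{regular} if there are $H\in(0,1)$ and $c,C>0$ such that, for all $s,u\in[0,T]$,
\begin{equation}\label{eq:regular}
  \E[|Y_u-Y_s|^2]\le C|u-s|^{2H},\qquad n^{2H-1}\sum_{1\le i\le ns}(Y_{i/n}-Y_{(i-1)/n})^2\to cs\ \text{ in probability}.
\end{equation}
Fractional Brownian motion is regular for every Hurst index $H$, by self-similarity and the ergodic theorem. Non-degenerate Ornstein--Uhlenbeck processes started at a point are regular with $H=1/2$.

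\begin{lemma}\label{lem:gauss}
  Let $Y$ be regular, $\pi$ a real polynomial and $t\in(0,T]$. If $\pi(Y_s)^2\in\cO^t$ for all $s\le t$, then these random variables are $\cG^t$-measurable.
\end{lemma}

\begin{proof}
  We may assume that $\varphi:=\pi^2$ has degree $2m\ge2$. Let $\mu_n$ be the random measure with mass $n^{2H-1}(Y_{i/n}-Y_{(i-1)/n})^2$ at $i/n$, for $1\le i\le nT$. For $s\le t$, the mean value theorem and the continuity of $Y$ give
  \begin{equation}\label{eq:qv}
    n^{2H-1}\sum_{1\le i\le ns}\bigl(\varphi(Y_{i/n})-\varphi(Y_{(i-1)/n})\bigr)^2=\sum_{1\le i\le ns}\varphi'(Y_{u_i})^2\mu_n(\{i/n\})
  \end{equation}
  for some $u_i\in[(i-1)/n,i/n]$. The left-hand side lies in $\cO^t$.

  By \eqref{eq:regular}, every subsequence of $(\mu_n)$ has a further subsequence which almost surely converges weakly to $c$ times the Lebesgue measure. So \eqref{eq:qv} converges in probability to $c\int_0^s\varphi'(Y_u)^2\dd u$. It is at most $\sup_u\varphi'(Y_u)^2\mu_n([0,T])$. This is bounded in every $L^r$, by Fernique's theorem for the first factor, and by Minkowski's inequality and \eqref{eq:regular} for the second. Hence the limit lies in $\cO^t$. Taking difference quotients in $s$ yields $V:=\varphi'(Y_s)^2\in\cO^t$.

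  Set $U:=\varphi(Y_s)$ and $\gamma:=2-1/m$. As $|y|\to\infty$, we have $\varphi(y)\to\infty$, and $\varphi'(y)^2/\varphi(y)^\gamma$ tends to a positive constant. Thus $V$ is a $(\gamma,0)$-companion of $U$. Here $q(\gamma)=m$, so $\kappa:=3/(4m)$ is admissible. Since $U^\kappa\le C(1+|Y_s|^{3/2})$, we have $\E[\exp(U^\kappa)]<\infty$, and Proposition~\ref{prop:pair} applies.
\end{proof}

\begin{proposition}\label{prop:gauss}
  Let $X^i=\pi_i(Y^i)$ for $i=1,\dots,d$, with real polynomials $\pi_i$ and regular Gaussian processes $Y^i$ of arbitrary joint law. Then the signature of $X$ is universal for every lift satisfying \eqref{eq:lift}.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:process}, $(X^i_s)^2\in\cO^t$ for $s\le t$. By Lemma~\ref{lem:gauss}, $|X_s|^2$ is $\cG^t$-measurable, and Lemma~\ref{lem:process} gives the claim.
\end{proof}

For $d=1$ and $\alpha<H$, the canonical lift satisfies \eqref{eq:lift}. So every polynomial of a fractional Brownian motion, of any Hurst index, has a universal signature.

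\begin{remark}\label{rem:beyond}
  Let $X=W^m$, with a Brownian motion $W$ and odd $m\ge3$. Its signature is universal, and by Corollary~\ref{cor:determinacy} its expected signature determines its law. On the other hand,
  \begin{equation*}
    \E[\langle e_1^{\otimes2k},\hbbX_T\rangle]=\frac{T^{km}(2km-1)!!}{(2k)!},
  \end{equation*}
  and the $2k$-th root of this number grows like $k^{m/2-1}$. The radius of convergence is thus zero, and \cite{CP,CFLLOT} do not apply. Neither does \cite[Theorem~1.5]{HP}, since the law of $X_t$ is indeterminate for every $t>0$ by \cite{Berg}.

  In fact, no upper bound on the tails of the rough path norm can give this result. The lift of the chord $t\mapsto(t,tX_T/T)$ has norm at most $\|\hbX\|_{cc,\alpha}$. Its signature functionals are the polynomials in $X_T$, so by \cite{Berg} and Corollary~\ref{cor:determinacy} its signature is not universal. The signature of $X$ without time extension spans the same polynomials, so the time extension cannot be dropped either.
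\end{remark}

\subsection{Stochastic differential equations and volatility models}

On a filtered probability space satisfying the usual conditions, let
\begin{equation}\label{eq:ito}
  X_t=X_0+\int_0^tb_s\dd s+M_t,\qquad[X]_t:=\sum_{i=1}^d\langle M^i\rangle_t=\int_0^tv_s\dd s,
\end{equation}
where $M$ is a continuous local martingale with $M_0=0$, and $b$ and $v\ge0$ are progressively measurable. We use the Stratonovich lift and $\alpha\in(1/3,1/2)$.

\begin{lemma}\label{lem:ito}
  Suppose that, $\mathrm dt\otimes\P$-almost everywhere,
  \begin{equation}\label{eq:itomoments}
    |b_t|\le C(1+|X_t|+v_t)\quad\text{and}\quad v_t\le\Xi\quad\text{for some }\Xi\in L^{\infty-}(\P).
  \end{equation}
  Then \eqref{eq:lift} holds, $[X]_s\in\cO^t$ for all $s\le t$, and $v_s\in\cO^t$ for almost every $s\le t$.
\end{lemma}

\begin{proof}
  The Burkholder--Davis--Gundy and Gr\"onwall inequalities give $\sup_t|X_t|\in L^{\infty-}$. They then show that, in every $L^r$, the increments of the lift over $[s,u]$ are of order $|u-s|^{1/2}$ on the first level and $|u-s|$ on the second. Kolmogorov's criterion for rough paths \cite[Theorem~3.1]{FH} yields \eqref{eq:lift}.

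  The sums $\sum_{i=1}^n|X_{is/n}-X_{(i-1)s/n}|^2$ lie in $\cO^t$ by Lemma~\ref{lem:process}. They converge to $[X]_s$ in probability and are bounded in every $L^r$ by Minkowski's inequality. Hence $[X]_s\in\cO^t$. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $s$ we have $n([X]_s-[X]_{s-1/n})\to v_s$ almost surely. This convergence is dominated by $\Xi$.
\end{proof}

The tails of a process with volatility $|X|^\beta$ become heavier as $\beta\uparrow1$. But the denominator of $\beta$ then grows, and it always grows fast enough.

\begin{theorem}\label{thm:sde}
  For every $\beta\in(0,1)$ there is $\delta>0$ with the following property. Let $X$ be as in \eqref{eq:ito} with $|b_t|\le C(1+|X_t|)$, and suppose that $v$ is a $(\beta,\delta)$-companion of $|X|^2$ with respect to $\mathrm dt\otimes\P$. Then the signature of $X$ is universal.

  In particular, this holds for every weak solution of
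  \begin{equation*}
    \mathrm dX_t=\mu(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad X_0=x_0\in\R^d,
  \end{equation*}
  with measurable coefficients, provided that $\mu$ has linear growth, $\sigma$ is locally bounded, and the Frobenius norm of $\sigma$ satisfies $|\sigma(t,x)|/\varsigma(|x|)\to1$ as $|x|\to\infty$, uniformly in $t$, for a regularly varying function $\varsigma$ of index $\beta$.
\end{theorem}

\begin{proof}
  \textit{Step~1.} Suppose that $v\le C(1+|X|^2)^{\beta'}$ for some $\beta'\in(0,1)$. By It\^o's formula, $Z:=(1+|X|^2)^{(1-\beta')/2}$ has a drift bounded by $CZ$ and a martingale part $\widetilde M$ with $\langle\widetilde M\rangle_T\le C$. Gr\"onwall's inequality gives $\sup_tZ_t\le C(1+\sup_t|\widetilde M_t|)$. By the exponential martingale inequality,
  \begin{equation}\label{eq:tail}
    \E\Bigl[\exp\Bigl(\epsilon\sup_{t\le T}|X_t|^{2(1-\beta')}\Bigr)\Bigr]<\infty\quad\text{for some }\epsilon>0.
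  \end{equation}
  In particular, \eqref{eq:itomoments} holds. Under our hypotheses, this step applies to every $\beta'\in(\beta,1)$.

  \textit{Step~2.} Set $\kappa:=\frac23(1-\beta)$. Since $\beta<1$, we have $1-\beta\ge1/q(\beta)$, and hence $\kappa>1/(2q(\beta))$. Let $\delta:=\delta(\beta,\kappa)$ be as in Proposition~\ref{prop:pair}. Fix $t\in(0,T]$. For almost every $s\le t$, the random variables $U:=|X_s|^2$ and $V:=v_s$ lie in $\cO^t$ by Lemmas~\ref{lem:process} and~\ref{lem:ito}, and $V$ is a $(\beta,\delta)$-companion of $U$ under $\P$ by Fubini's theorem. Choosing $\beta'\in(\beta,1-\kappa)$ in \eqref{eq:tail} gives $\E[\exp(U^\kappa)]<\infty$. So $|X_s|^2$ is $\cG^t$-measurable by Proposition~\ref{prop:pair}, and Lemma~\ref{lem:process} proves the first claim. The second is the case $v_t=|\sigma(t,X_t)|^2$ and $a(u)=\varsigma(\sqrt u)^2$.
\end{proof}

Theorem~\ref{thm:sde} covers the CEV model $\mathrm dX_t=\mu X_t\dd t+\sigma X_t^\beta\dd W_t$, absorbed at zero, for all $\beta\in(0,1)$. Since $\delta>0$, it also covers small relative perturbations of the volatility, which may be random and path-dependent. We finally turn to models in which the volatility is a separate process.

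\begin{proposition}\label{prop:vol}
  Let $X$ satisfy \eqref{eq:ito} and \eqref{eq:itomoments}. Its signature is universal in each of the following cases.
  \begin{enumerate}
    \item[(i)] $\E[\exp(\epsilon[X]_T^{1/2})]<\infty$ for some $\epsilon>0$.
    \item[(ii)] $v_t=g(t)\pi(Y_t)^2$, where $g>0$ is continuous and deterministic, $\pi$ is a real polynomial, and $Y$ is a regular Gaussian process.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Fix $t\in(0,T]$. We first show that $[X]_t$ is $\cG^t$-measurable. In case (i), this follows from Lemma~\ref{lem:ito} and Lemma~\ref{lem:closure}~(iii) with $B=\Omega$. In case (ii), Lemma~\ref{lem:ito} gives $\pi(Y_s)^2\in\cO^t$ for almost every $s\le t$, and then for every $s\le t$ by dominated convergence. So the claim follows from Lemma~\ref{lem:gauss}.

  For $R\in\N$, let $B:=\{[X]_t\le R\}\in\cG^t$ and $\tau:=\inf\{u:[X]_u>R\}$. On $B$, Gr\"onwall's inequality gives
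  \begin{equation*}
    \sup_{s\le t}|X_s|\le C\Bigl(1+R+\sup_{s\le t}|M_{s\wedge\tau}|\Bigr).
  \end{equation*}
  The right-hand side has Gaussian tails, so $\E[1_Be^{|X_s|}]<\infty$ for $s\le t$. By Lemma~\ref{lem:closure}~(iii), $|X_s|^2$ is $\cG^t$-measurable, and Lemma~\ref{lem:process} applies.
\end{proof}

\begin{remark}
  Case (ii) contains the log-price $\mathrm dX_t=-\frac12v_t\dd t+\sqrt{g(t)}\,\pi(Y_t)\dd W_t$ of the Gaussian polynomial volatility models of \cite{AIL} with a regular driver, for instance the quintic Ornstein--Uhlenbeck model. The correlation of $Y$ and $W$ is arbitrary, and neither is a coordinate of the path. By \eqref{eq:tail} with $\beta'=2/3$, case (i) contains every It\^o process with $|b_t|\le C(1+|X_t|)$ and $\sqrt{v_t}\le C(1+|X_t|)^{2/3}$, without any assumption of regular variation.
\end{remark}

\appendix
\section{An auxiliary result on polynomials along power curves}\label{sec:appendix}

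\begin{lemma}\label{lem:polynomial}
  Let $\gamma>0$ and $\rho>1/(2q(\gamma))$. For every sufficiently large $K$, there is a real polynomial $Q$ in two variables with $Q(0,0)=1$ such that
  \begin{equation}\label{eq:Q1}
    0\le Q(x,x^\gamma)\le1\ \text{ for }x\in[0,1],\qquad Q(x,x^\gamma)\le\tfrac1{10}\ \text{ for }x\in[1/K,1],
  \end{equation}
  and
  \begin{equation}\label{eq:Q2}
    |Q(x,y)|\le(2+x+y)^{K^\rho}\quad\text{for }x,y\ge0.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. For \eqref{eq:Q2}, it suffices that $\deg Q+\log\|Q\|_1=o(K^\rho)$ as $K\to\infty$. All constants below depend only on $\gamma$ and $\rho$.

  \textit{Rational case.} Write $\gamma=l/q$ in lowest terms, and set $m:=\lceil(10lq)^{1/2}K^{1/(2q)}\rceil$. With the Chebyshev polynomial $\mathsf T_m$, define the polynomials
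  \begin{equation*}
    h(s):=\frac{1-\mathsf T_m(1-2s)}{2m^2s},\qquad h_1:=1-(1-h)^{lq}.
  \end{equation*}
  Then $h(\sin^2\theta)=\sin^2(m\theta)/(m\sin\theta)^2$ is a normalized Fej\'er kernel. So $h(0)=1$ and $0\le h(s)\le\min\{1,(m^2s)^{-1}\}$ on $[0,1]$. It follows that $0\le h_1\le\min\{1,lqh\}$ on $[0,1]$, and that $h_1\le1/10$ on $[K^{-1/q},1]$.

  The polynomial $h_1-1$ contains only powers $s^k$ with $lq\le k\le lqm$. Each such $k$ can be written as $k=qj+ln$ with $j,n\in\N_0$, by choosing $n\in\{0,\dots,q-1\}$ with $ln\equiv k$ modulo $q$. Replacing $s^k$ by $x^jy^n$ turns $h_1$ into a polynomial $Q$ with $Q(0,0)=1$ and $Q(s^q,s^l)=h_1(s)$. This proves \eqref{eq:Q1}. The Chebyshev recurrence gives $\|\mathsf T_m(1-2s)\|_1\le7^m$. Hence $\deg Q+\log\|Q\|_1\le Cm=o(K^\rho)$.

  \textit{Irrational case.} Fix an integer $D\ge4/\rho$, set $m:=\lceil K^{\rho/2}\rceil$, and let
  \begin{equation*}
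    \Delta:=\{j+n\gamma:1\le j\le m,\ 0\le n<D\}.
  \end{equation*}
  Since $\gamma$ is irrational, these $Dm$ numbers are separated by a constant $c>0$ independent of $m$. Let $\Sigma$ be a sum of independent exponential random variables, one with each rate $\lambda\in\Delta$. A partial fraction decomposition of its Laplace transform gives
  \begin{equation*}
    \P(\Sigma\le u)=1-\sum_{\lambda\in\Delta}c_\lambda e^{-\lambda u}\quad(u\ge0),\qquad c_\lambda:=\prod_{\lambda'\in\Delta\setminus\{\lambda\}}\frac{\lambda'}{\lambda'-\lambda}.
  \end{equation*}
  Set $Q(x,y):=1-\sum_{j,n}c_{j+n\gamma}x^jy^n$. Then $Q(0,0)=1$, and $Q(x,x^\gamma)=\P(\Sigma\le\log(1/x))$ for $x\in(0,1]$. We have
  \begin{equation*}
    \E[\Sigma]=\sum_{\lambda\in\Delta}\lambda^{-1}\ge D\log m-C\ge2\log K-C,\qquad\operatorname{Var}(\Sigma)=\sum_{\lambda\in\Delta}\lambda^{-2}\le2D.
  \end{equation*}
  By Chebyshev's inequality, $\P(\Sigma\le\log K)\le1/10$ for large $K$, which proves \eqref{eq:Q1}. Finally, $\deg Q\le m+D$ and $|c_\lambda|\le((m+D\gamma)/c)^{Dm}$. Hence $\deg Q+\log\|Q\|_1\le Cm\log m=o(K^\rho)$.
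\end{proof}

\end{document}
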